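# No Regret Learning in Large Oligopolies: Where the Cournot Limit Theorem Fails

Claude

*Autonomous unpublished manuscript*

## Abstract

Nadav and Piliouras proved that Cournot firms facing linear demand end up at the Nash price whenever they have no regret. We determine how much of this survives in large markets with other demand curves.

Consider identical firms with a positive constant marginal cost, and an inverse demand that is Lipschitz up to a possible saturation point, beyond which the price is zero. We compute the limit of the largest no-regret industry profit as the number of firms grows. It is positive exactly when the loss from saturating the market is smaller than the cost of producing the competitive output. It is then reached even with no swap regret. For example, if consumer values are uniform on $[1,2]$ and the marginal cost is $1$, arbitrarily many Cournot firms can keep 68% of the monopoly profit, while no-regret Bertrand profits vanish exponentially.

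Suppose instead that the loss exceeds that cost, and that demand is continuously differentiable with nonzero slope near the competitive output. Then the ratio of no-regret profit to pure Nash profit asymptotically fills the interval with endpoints $(1\pm\sqrt{1-\tau})^2$, where $\tau\in(0,1]$ is an explicit parameter of the demand curve. The resulting factor of 4 is sharp.

Finally, with two cost levels and a smooth concave demand that depends on the number of firms, no-swap-regret play can earn almost the entire monopoly profit although the unique Nash equilibrium is almost competitive.

## 1 Introduction

A basic prediction of oligopoly theory is that competition among many firms removes profit. For quantity competition this is the *Cournot limit theorem*: under standard assumptions, the Nash price approaches marginal cost as the number $n$ of firms grows [15]. Industry profit is typically of order $1/n$. Price competition is more severe, since two identical firms already earn nothing in equilibrium.

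Firms that learn from experience need not play a Nash equilibrium. A weaker hypothesis is that they have *no regret*, so that no fixed action would have served them better in the long run. Nadav and Piliouras [12] compared the two models under this hypothesis. They found that Bertrand firms can keep positive profits. For Cournot firms with linear demand and convex costs, they showed that the price is close to the Nash price on almost all days. This strengthened the convergence of averages proved by Even-Dar, Mansour and Nadav [1], and built on the uniqueness of correlated equilibrium due to Liu [9] and Yi [19].

Later work showed that the Bertrand anomaly is limited. Feldman, Lucier and Nisan [2] proved, in the language of first-price auctions, that $n$ symmetric no-regret competitors keep at most a share $ne^{1-n}$ of the surplus. Maiti, Liu, Jamieson and Ratliff [10] obtained exponential decay for arbitrary demand on a price grid. Under the stronger requirement of *no swap regret*, which corresponds to correlated equilibrium, identical Bertrand firms earn nothing [7]. Nisan and Zerah [13] found a similar separation between the two kinds of regret for logit demand. A calibrated form of regret has been proposed as a regulatory test for algorithmic collusion [6].

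Less is known on the Cournot side. Ui [18] gives sufficient conditions for a unique correlated equilibrium in concave games. Sandomirskiy and Wincelberg [16] characterize games with a unique coarse correlated equilibrium. Gérard-Varet and Moulin [3] and Moulin, Ray and Sen Gupta [11] show that coarse correlation can improve on Nash equilibrium in some duopolies. Shi and Zhang [17] study the convergence of learning algorithms in Cournot games that need not be monotone. For large populations, Koessler, Scarsini and Tomala [8] show that coarse correlation does not change payoffs in symmetric nonatomic games with a convex potential. Large repeated markets can collude through trigger strategies [4], but firms that simply hold to cartel quotas accumulate linear regret.

These results do not say how much a large Cournot industry can earn without regret. That is the question we answer.

### 1.1 Our results

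Choose units so that the competitive output is $1$, and let $c$ be the marginal cost. Let $D$ be the industry's loss when it serves every consumer, with $D=\infty$ if inverse demand has no jump. Let $\ell$ and $k$ be the absolute slopes of inverse demand just below and just above output $1$. A market is *regular* if demand is $C^1$ on each side of that output and $0<\ell\le k$. Section 2 gives the precise model.

For identical firms and a fixed demand curve, Lipschitz up to saturation, we prove the following.

1. **The limit theorem holds under no regret if and only if $D\ge c$.** If $D<c$, the largest profit converges to an explicit $V>0$. The limit is the same for external and swap regret (Theorem 3.1).

2. **In regular markets with $D>c$, the exact range of profit is $[\pi_-,\pi_+]/n$ to first order**, where
$$\pi_\pm=\big(\sqrt{k}\pm\sqrt{k-\theta}\big)^2 .$$
The parameter $\theta$ is defined in Section 4. For concave demand it is the largest possible markup (Theorem 4.2).

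3. In those markets, no regret forces the Nash profit to first order exactly when $\ell=k$ and demand lies on or above its tangent at output $1$ throughout $[0,1]$. Among concave curves, only those that are linear on $[0,1]$ and have no kink at $1$ qualify (Corollary 4.3).

For identical firms and a fixed continuous regular demand with $\ell=k$, no swap regret does restore the Nash profit to first order (Theorem 4.4). No such guarantee holds uniformly over concave demands and unequal costs.

4. **With two cost levels and a smooth concave demand depending on $n$, no-swap-regret firms can earn any fraction below one of the monopoly profit**, while the unique Nash equilibrium earns $O(1/n)$ (Theorem 5.1).

| | Bertrand | Cournot, linear | Cournot, continuous and regular | Cournot, $D<c$ |
|---|---|---|---|---|
| Pure Nash | $0$ | $\ell/n$ | $\ell/n$ | $O(1/n)$ |
| No swap regret | $0$ [7] | $\ell/n$ [9] | **within $[\ell,k]/n$** | **up to $V>0$** |
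| No regret | exponentially small [2, 10] | $\ell/n$ [1, 12] | **$[\pi_-,\pi_+]/n$** | **up to $V>0$** |

Table 1: Industry profit of $n$ identical firms, to leading order. Bold entries are proved here.

Examples of 1, 2 and 4 can be chosen with demand exactly linear at every price above marginal cost. The theorem of [12] therefore depends on linearity even at prices where every sale loses money. In the saturated markets of Example 3.2 the comparison in [12] is reversed: many no-regret price setters are competitive, while many no-regret quantity setters need not be.

As in [12], our results concern what the regret guarantee implies. We do not claim that a particular off-the-shelf algorithm produces the histories we construct.

## 2 Preliminaries

### 2.1 Models of Oligopoly

In a Cournot game, firm $i$ chooses $q_i\in[0,\infty)$ and earns $u_i(q)=q_i(P(Q)-c_i)$. Here $Q=\sum_i q_i$, and $P:[0,\infty)\to[0,\infty)$ is nonincreasing. Outside Section 5, all firms have the same cost $c_i=c>0$. We write $m(Q)=P(Q)-c$ for the markup and $R(Q)=Qm(Q)$ for industry profit. The monopoly profit is $\Pi_{\rm mon}=\max R$.

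**Definition 2.1.** *A market is a pair $(P,c)$ such that:*

- *$m>0$ on $[0,1)$, $m(1)=0$, and $m<0$ on $(1,\infty)$;*
- *for some $S\in[1,\infty]$, the function $P$ is $L$-Lipschitz on $[0,S]$ and is zero for $Q>S$.*

*We take $S=\infty$ if $P$ is continuous. The saturation loss is $D=-R(S)\ge0$, with $D=\infty$ if $S=\infty$.*

A finite $S$ describes a mass $S$ of consumers whose lowest value $P(S)$ is positive. Once supply exceeds $S$, the price falls to zero.

**Definition 2.2.** *A market is regular if $S>1$, the function $m$ is $C^1$ on $[1-\delta_0,1]$ and on $[1,1+\delta_0]$ for some $\delta_0>0$, and the slopes $\ell=-m'(1-)$ and $k=-m'(1+)$ satisfy $0<\ell\le k$.*

We use two elementary estimates. First,
$$m(Q)-R(Q)=(1-Q)m(Q)\ge0. \tag{1}$$
If $0<\delta<1$ and $|Q-1|>\delta$, this difference is at least $\kappa_\delta|Q-1|$, where $\kappa_\delta=\min\{m(1-\delta),-m(1+\delta)\}>0$.

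Second, there is a constant $C$, depending only on the market, such that for all $h>0$,
$$\begin{cases} m(Q+h)\ge m(Q)-Ch & \text{if } S\notin[Q,Q+h),\\ m(Q+h)=-c\ \text{ and }\ R(Q)\le -D+Ch & \text{if } S\in[Q,Q+h).\end{cases} \tag{2}$$
The second line holds because $R$ is Lipschitz on $[0,S]$ when $S$ is finite.

The Nash benchmark is classical. We include its proof for completeness.

**Lemma 2.3.** *In any market, a pure Nash equilibrium has industry profit at most $L/n$. In a regular market its profit is $(\ell+o(1))/n$. If $m(Q)=1-Q$ on $[0,1]$, the unique pure equilibrium is $q_i=1/(n+1)$.*

*Proof.* If $Q>1$, an active firm gains by shutting down. If $Q=1$, it gains by halving its output. Hence $Q<1$. Small increases in output are unprofitable, so $m(Q)\le Lq_i$ for every $i$. Thus all firms are active, $R(Q)\le m(Q)\le L/n$, and $Q\to1$.

In a regular market, for large $n$, the first-order conditions read $m(Q)=q_i|m'(Q)|$. They give $nR(Q)=Q^2|m'(Q)|\to\ell$. In the linear case they give $q_i=1/(n+1)$ for every $n$. This profile is an equilibrium, because deviations that push the total above $1$ lose money and all other deviations are as in the linear model. □

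### 2.2 Regret Minimization

**Definition 2.4.** *A history $q^1,q^2,\dots$ has no swap regret if, for every firm $i$,*
$$\limsup_{T\to\infty}\ \sup_{\sigma}\ \frac1T\sum_{t=1}^T\big[u_i(\sigma(q_i^t),q_{-i}^t)-u_i(q^t)\big]\le0,$$
*where $\sigma$ ranges over all maps from $[0,\infty)$ to itself. It has no regret if this holds with $\sigma$ restricted to constant maps.*

Let $\mathcal P_n$ be the set of limit points of average industry profit along no-regret histories with $n$ firms. Define $\mathcal P_n^{\rm sw}\subseteq\mathcal P_n$ in the same way for swap regret. Since a firm can always produce nothing, $\mathcal P_n\subseteq[0,\Pi_{\rm mon}]$.

A distribution over profiles is a *correlated equilibrium* (CE) if no map $\sigma$ raises a firm's expected payoff. It is a *coarse correlated equilibrium* (CCE) if no constant map does.

Every finitely supported CCE yields a no-regret history with the same profit, and every finitely supported CE yields a no-swap-regret history. To see this, play the profiles in the support with the prescribed limiting frequencies. In all our games an output above $1$ is worse than output $0$. Payoffs from deviations in $[0,1]$ are bounded, so the average gains converge uniformly in $\sigma$.

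For upper bounds we sum the regret inequalities over firms, as in [1, 12] and in smoothness arguments [14]. Averaging over time gives, for any fixed output $h$,
$$\sum_i u_i(h,q_{-i})\ge\alpha R(Q)+\beta\ \text{ for all } q\quad\Longrightarrow\quad \Pi\ge\alpha\Pi+\beta\ \text{ for all }\Pi\in\mathcal P_n. \tag{3}$$
Taking expectations gives the same conclusion for the profit of any CCE.

## 3 Cournot Oligopolies with Saturated Demand

Suppose that on some days the industry produces exactly $S$. It loses $D$ on such a day. A firm that adds any output on that day drives the price to zero and loses its whole production cost. If firms cannot tell these days from profitable ones, the risk deters expansion. The saturated days resemble the price wars of Green and Porter [5], but they are not a response to anyone's behavior.

Define
$$V=\max_{0\le Q\le1}\frac{m(Q)\,(cQ-D)}{c+m(Q)}\quad\text{if } D<c,\qquad\qquad V=0\quad\text{if } D\ge c .$$
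In the first case $0<V\le c-D$, and every maximizer lies in $(D/c,1)$.

**Theorem 3.1.** *In every market, all $\Pi\in\mathcal P_n$ satisfy $\Pi\le V+O(n^{-1/2})$. If $D<c$, then for all large $n$ there is a finitely supported CE with profit at least $V-O(n^{-1/2})$. The implied constants depend only on the market.*

*In particular, under either notion of regret, profits must vanish as $n\to\infty$ if and only if $D\ge c$.*

*Proof.* We begin with the upper bound. Put $\lambda=(V+D)/c$ if $D<c$, and $\lambda=1$ otherwise. Then $0<\lambda\le1$. We claim that
$$R(Q)\le V+\lambda m(Q)\ \text{ for all } Q,\qquad\text{and}\qquad -D\le V-\lambda c. \tag{4}$$
The second inequality is immediate. If $D\ge c$, the first is (1). If $D<c$ and $Q\le1$, it rearranges $V(c+m(Q))\ge m(Q)(cQ-D)$. If $Q>1$, it follows from $(Q-\lambda)m(Q)\le0$.

Combining (4) with the two cases of (2) gives $R(Q)\le V+\lambda m(Q+h)+Ch$ for all $Q$ and all $h>0$. Since $m$ is nonincreasing,
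$$\sum_i u_i(h,q_{-i})\ge nh\,m(Q+h)\ge\frac{nh}{\lambda}\big(R(Q)-V-Ch\big).$$
By (3), $\Pi\le V+Ch+\Pi_{\rm mon}/(nh)$. Take $h=n^{-1/2}$.

For the construction, assume $D<c$ and let $\hat Q$ attain $V$. Set
$$N=\lceil\sqrt n\,\rceil,\quad y=\frac SN,\quad j=\lfloor \hat Q/y\rfloor,\quad Q_1=jy,\quad p=m(Q_1),\quad w=c\,\frac{n-N}{n-j}.$$
For large $n$ we have $1\le j<N<n$, $p>0$ and $0<w<c$.

With probability $w/(w+p)$, select a uniformly random set of $j$ firms. Otherwise select a uniformly random set of $N$ firms. Selected firms produce $y$ and the others produce nothing. Total output is $Q_1$ or $S$, so expected industry profit is
$$\Pi=\frac{p\,(wQ_1-D)}{w+p}.$$
Since $Q_1=\hat Q-O(n^{-1/2})$ and $w=c-O(n^{-1/2})$, we have $\Pi\ge V-O(n^{-1/2})$.

We now check each recommendation. We weight each state by its joint probability with that recommendation, multiplied by $n(w+p)$.

A firm that is told $0$ and produces $z>0$ obtains
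$$z\big[w(n-j)\,m(Q_1+z)-p(n-N)c\big]\le zp\big[w(n-j)-c(n-N)\big]=0 .$$

A firm that is told $y$ and produces $z$ obtains $zB(z)$, where
$$B(z)=wj\,m(Q_1-y+z)+pN\,m(S-y+z).$$
Obedience yields $yB(y)=(w+p)\Pi>0$. If $z>y$, then $B(z)\le p(wj-Nc)<0$. If $z\le y$, then
$$B(z)\le B(y)+L(wj+pN)(y-z)\qquad\text{and}\qquad z(wj+pN)\le S(w+p).$$
Therefore
$$yB(y)-zB(z)\ge(y-z)(w+p)\Big(\frac{\Pi}{y}-LS\Big).$$
This is nonnegative for large $n$, because $\Pi\to V>0$ and $y\to0$. □

**Example 3.2.** Let $c=1$, and let consumer values have unit density on $[2-S,2]$, where $1\le S<2$. Then $P(Q)=2-Q$ on $[0,S]$ and $D=S(S-1)$. For every such $S$, the monopoly profit is $1/4$ and the unique pure Nash equilibrium is that of the linear model.

We have $D<c$ exactly when $S<(1+\sqrt5)/2$, and in that case
$$V=\max_{0\le p\le1}\frac{p(1-D-p)}{1+p}=\big(\sqrt{2-D}-1\big)^2 .$$
At $S=1$ this equals $3-2\sqrt2$, which is more than 68% of the monopoly profit. Changing $S$ only adds or removes consumers who value the good below its cost. Their presence decides whether no-regret profits must vanish.

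For comparison, let the same firms compete in prices, and apply the argument of [2]. Let $X$ be industry profit as a share of $\Pi_{\rm mon}$ in a CCE. Some firm earns a share of at most $\alpha=\mathbb E X/n$. For $t\in(0,1)$, that firm could slightly undercut the lowest price at which a sole seller earns share $t$. Hence $t\Pr(X>t)\le\alpha$. If $\alpha>0$, integration gives $n\alpha\le\alpha(1+\ln(1/\alpha))$. Thus $\mathbb EX\le ne^{1-n}$.

## 4 Cournot Oligopolies with Curved Demand

Throughout this section the market is regular and $D>c$. This includes every regular market with continuous $P$. Profits vanish by Theorem 3.1, and we determine their exact first-order range. Define
$$\theta=\inf\Big\{\sum_{j=1}^r m(1-s_j)\ :\ r\ge1,\ s_j\ge0,\ \sum_{j=1}^r s_j=1\Big\}.$$
The term $m(1-s_j)$ is the markup that would result if a firm with share $s_j$ of the competitive output withdrew.

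Equal shares with $r\to\infty$ show that $\theta\le\ell$. Also $\theta>0$, since $m(1-s)/s$ is bounded away from zero on $(0,1]$. Put $\pi_\pm=(\sqrt k\pm\sqrt{k-\theta})^2$.

**Lemma 4.1.** *Fix $x>0$ and $\varepsilon>0$. For all large $n$ and every profile $q$,*
$$\sum_i m(Q-q_i+x/n)\ \ge\ nR(Q)+\theta-kx-\varepsilon .$$

*Proof.* Choose $\eta\in(0,\ell)$ with $(4+x)\eta\le\varepsilon$. Choose $s_0\in(0,1/2)$ with $1+2s_0<S$ such that

- $\ell-\eta\le-m'\le k+\eta$ on $[1-2s_0,1+2s_0]\setminus\{1\}$, and
- $m(1-s)\le(\ell+\eta)s$ for $0\le s\le s_0$.

Then choose $\delta\in(0,s_0]$ with $\ell\delta\le\eta$ and $L\delta\le\eta s_0$. Let $h=x/n$, and take $n$ large enough that $h\le\delta$.

Suppose first that $|Q-1|\le\delta$, and put $Z=Q+h$. We claim that
$$m(Z-sQ)-m(Z)\ge m(1-s)-4\eta s\qquad\text{for } 0\le s\le1. \tag{5}$$
If $s\le s_0$, both arguments on the left lie in $[1-2s_0,1+2s_0]$. The left side is then at least
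$$(\ell-\eta)(1-\delta)s\ge(\ell-2\eta)s\ge m(1-s)-3\eta s.$$
If $s>s_0$, use $|Z-sQ-(1-s)|\le2\delta$ and $|Z-1|\le2\delta$. The left side is then at least $m(1-s)-4L\delta\ge m(1-s)-4\eta s$. This proves (5).

Summing (5) over the shares $s=q_i/Q$ gives
$$\sum_i m(Z-q_i)\ge n\,m(Z)+\theta-4\eta\ge n\,m(Q)-(k+\eta)x+\theta-4\eta .$$
By (1), the lemma holds in this case.

Suppose next that $|Q-1|>\delta$. The sum in the lemma is at least $n\,m(Q+h)$. By (1) and (2),
$$m(Q+h)-R(Q)\ge\min\{\kappa_\delta\delta,\ D-c\}-Ch .$$
The minimum is a positive constant. Hence $n\,m(Q+h)\ge nR(Q)+\theta$ for large $n$, uniformly in $Q$. □

**Theorem 4.2.** *Consider a regular market with $D>c$.*

*(i) If $\Pi_n\in\mathcal P_n$, then $n\Pi_n$ is bounded and all its limit points lie in $[\pi_-,\pi_+]$.*

*(ii) For every $\pi\in(\pi_-,\pi_+)$ there are, for all large $n$, finitely supported CCE whose profits satisfy $n\Pi_n\to\pi$. If $\ell=k$, they can be chosen with a constant price.*

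*Proof.* (i) Multiply Lemma 4.1 by $h=x/n$ and apply (3). For large $n$,
$$n\Pi_n\ge x\,(n\Pi_n+\theta-kx-\varepsilon).$$
Taking $x=2$ shows that $n\Pi_n$ is bounded. Any limit point $\pi\ge0$ satisfies $\pi\ge x(\pi+\theta-kx)$ for all $x>0$. At $x=(\pi+\theta)/(2k)$ this becomes
$$(\pi+\theta)^2\le4k\pi. \tag{6}$$
Equivalently, $(\sqrt\pi-\sqrt k)^2\le k-\theta$, which means $\pi\in[\pi_-,\pi_+]$.

(ii) For $\pi$ in the open interval, (6) is strict. We can therefore choose shares $s_1,\dots,s_r$ and a number $\rho\in(0,1]$ such that
$$(\pi+\theta')^2<4k'\pi,\qquad\text{where}\quad\theta'=\sum_j m(1-s_j),\quad k'=\rho\ell+(1-\rho)k .$$
Take $\rho=1$ if $\ell=k$, and $\rho$ small otherwise. Put $G=\pi/(\rho\ell)$.

Let total output be $Q=1-G/n$ with probability $\rho$, and $Q=1$ otherwise. Independently, draw a uniformly random ordered list of $r$ distinct firms. The $j$-th firm on the list produces $s_jQ$, and unlisted firms produce nothing. Then $n\Pi_n\to\rho\ell G=\pi$, and each firm earns $\Pi_n/n$.

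A firm that always produces $x/n$ earns $xB_n(x)/n^2$, where
$$B_n(x)=\mathbb E\Big[\sum_{j=1}^r m\big((1-s_j)Q+x/n\big)+(n-r)\,m(Q+x/n)\Big].$$
We must show that $xB_n(x)\le n\Pi_n$ for every $x\ge0$.

Uniformly for bounded $g$, we have $n\,m(1-g/n)\to\varphi(g):=\min\{\ell g,kg\}$. Hence, uniformly for bounded $x$,
$$B_n(x)\to\theta'+\rho\,\varphi(G-x)+(1-\rho)\,\varphi(-x)\le\theta'+\pi-k'x .$$
Let $x_0=(\theta'+\pi+1)/k'$. For large $n$ we have $B_n(x_0)<0$. Since $B_n$ is nonincreasing, no $x\ge x_0$ is profitable. On $[0,x_0]$,
$$xB_n(x)\le\frac{(\pi+\theta')^2}{4k'}+o(1),$$
which is less than $n\Pi_n$ for large $n$. □

**Corollary 4.3.** *In a regular market with $D>c$, no regret forces $n\Pi_n\to\ell$ if and only if $k=\ell$ and $m(Q)\ge\ell(1-Q)$ on $[0,1]$. If $m$ is concave on $[0,1]$, then $\theta=m(0)$.*

*Proof.* Since $\theta\le\ell\le k$, the interval in Theorem 4.2 is a single point exactly when $\theta=\ell=k$, and that point is then $\ell$.

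If $m(1-s)\ge\ell s$ for all $s$, then $\theta\ge\ell$. If $m(1-s)<\ell s$ for some $s$, use one share $s$ and divide the remainder into many equal shares. This gives $\theta\le m(1-s)+\ell(1-s)<\ell$.

Finally, concavity gives $m(1-s)\ge s\,m(0)$, so a single share attains the infimum. □

Two families of markets show the size of the effect.

**A) Differentiable demand**

If $\ell=k$, put $\tau=\theta/k\in(0,1]$. The limiting ratio of no-regret profit to Nash profit ranges between $(1-\sqrt{1-\tau})^2$ and $(1+\sqrt{1-\tau})^2$. It is therefore always less than $4$.

For $P(Q)=\max\{0,c+1-Q^b\}$ with $b\ge1$, we have $\tau=1/b$. Already for $b=2$ the ratio ranges from about $0.086$ to about $2.914$. As $b\to\infty$ the endpoints tend to $0$ and $4$, so the constant $4$ cannot be lowered. Every interior ratio is reached by firms that take turns supplying the whole market at a price that never changes.

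**B) A kink at marginal cost**

Let $m(Q)=1-Q$ on $[0,1]$, and let the price then fall with slope $-k$, where $k\ge1$, until it reaches zero. The pure Nash equilibrium does not depend on $k$. The largest limiting ratio is $(\sqrt k+\sqrt{k-1})^2$, which is unbounded in $k$.

When demand is continuous, swap regret is more restrictive than external regret. The following is proved in Appendix A.

**Theorem 4.4.** *In a regular market with continuous $P$, if $\Pi_n\in\mathcal P_n^{\rm sw}$, then all limit points of $n\Pi_n$ lie in $[\ell,k]$.*

## 5 Cournot Oligopolies with a High-Cost Fringe

Theorem 3.1 uses a jump in inverse demand. We now show that no-swap-regret play can be almost fully collusive with smooth demand and a unique Nash equilibrium. Here we allow two cost levels, and the market depends on $n$. The high-cost firms are inactive in equilibrium. In our construction they occasionally flood the market, and this keeps the low-cost firms from expanding.

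**Theorem 5.1.** *For all integers $K\ge8$ and $N\ge2$ there is a Cournot game with $n=(18K^2+1)N$ firms and two constant marginal costs $c<c+d$ with the following properties.*

*(i) Inverse demand equals $c+1-Q$ on $[0,1]$. Wherever it is positive, it is $C^2$, concave and strictly decreasing. The monopoly profit is $1/4$.*

*(ii) There is exactly one Nash equilibrium, pure or mixed. Its industry profit is $N/(N+1)^2$.*

*(iii) There is a finitely supported CE with industry profit at least $\frac14(1-3/K)$. Its price is within $1/K$ of the monopoly price with probability at least $1-1/K^2$.*

*Proof.* There are $N$ *insiders* with cost $c$ and $M=18K^2N$ *fringe firms* with cost $c+d$. Put $\delta=1/K$ and $F=\frac32-2\delta$. We will choose $d\in(\frac12+\frac\delta2,\frac12+\delta)$ below. Define
$$\mu(Q)=1-Q-(2-F)\left(\frac{(Q-1)_+}{F-1}\right)^{2M}.$$
This function is $C^2$, concave and strictly decreasing. It satisfies $\mu(F)=-1$ and $W:=-\mu'(F)\ge2M$.

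Set $c=-\mu(n+1)$ and $P=\max\{0,c+\mu\}$. This large value of $c$ serves only to make $P-c=\mu$ on $[0,n+1]$. Part (i) follows, and the monopoly price is $c+\frac12$.

Outputs above $1$ are strictly dominated by $0$. On $[0,1]^n$, each payoff is strictly concave in the firm's own output. With $e_i=c_i-c\in\{0,d\}$, marginal profit is
$$\mu(Q)-e_i+q_i\,\mu'(Q). \tag{7}$$
Thus best replies are unique and every Nash equilibrium is pure. Moreover, first-order conditions suffice for both Nash and correlated equilibrium.

At a Nash equilibrium no firm loses money, so $Q\le1$, and (7) gives $q_i=(1-Q-e_i)_+$. The equation $Q=\sum_i(1-Q-e_i)_+$ has exactly one solution. In it, each insider produces $1/(N+1)$ and the fringe is inactive. This proves (ii).

For (iii), put
$$a_1=\frac{\frac12-2\delta}{N},\quad a_2=\frac1{2N},\quad y=\frac1M,\qquad f_1=\frac{\frac12+\delta-a_1}{1+Wa_1},\quad f_2=\frac{\frac12-a_2}{1+Wa_2}.$$
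Draw one of four states with probability proportional to its weight.

| State | Weight | Output of each insider | Active fraction of fringe | Total output |
|---|---|---|---|---|
| 1 | $1$ | $a_1$ | $\delta$ | $\frac12-\delta$ |
| 2 | $1$ | $a_2$ | $0$ | $\frac12$ |
| 3 | $f_1$ | $a_1$ | $1$ | $F$ |
| 4 | $f_2$ | $a_2$ | $1-2\delta$ | $F$ |

The active fringe firms form a uniformly random set of the indicated size, which is an integer. Each of them produces $y$, and the other fringe firms produce nothing. Since $a_1\ge1/(4N)$, we have $0<f_1\le5N/(2W)$. Also $0<f_2\le N/W$. Hence
$$f:=f_1+f_2\le\frac{4N}{W}\le\frac{\delta^2}{9}.$$

We now evaluate (7) for each recommendation.

*An insider told $a_1$* is in state 1 or 3. Its weighted marginal profit is $(\frac12+\delta-a_1)-f_1(1+Wa_1)=0$.

*An insider told $a_2$* is in state 2 or 4. Its weighted marginal profit is $(\frac12-a_2)-f_2(1+Wa_2)=0$.

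*A fringe firm told $y$* has zero expected marginal profit exactly when
$$\delta\big(\tfrac12+\delta-d-y\big)=\big(f_1+(1-2\delta)f_2\big)(1+d+Wy). \tag{8}$$
For $0\le d\le1$, the right side is positive and at most
$$\frac{4N}{W}\Big(2+\frac WM\Big)\le\frac{8N}{M}=\frac49\delta^2 .$$
At $d=\frac12+\frac\delta2$, the left side equals $\frac{\delta^2}{2}-\frac{\delta^3}{18N}>\frac49\delta^2$. At $d=\frac12+\delta$, it is negative. The quantities $W,f_1,f_2$ do not depend on $d$, so some $d$ between these values solves (8). Fix this $d$.

*A fringe firm told $0$* has weighted marginal profit
$$(1-\delta)\big(\tfrac12+\delta-d\big)+\big(\tfrac12-d\big)-2\delta f_2(1+d).$$
The first term is less than $\delta/2$ and the second is less than $-\delta/2$. The sum is negative, so producing nothing is optimal.

The distribution is therefore a CE. In state 1 the fringe makes a profit, and the insiders together earn $(\frac12-2\delta)(\frac12+\delta)=\frac14-\frac\delta2-2\delta^2$. In state 2 the industry earns $\frac14$. In states 3 and 4 it loses at most $F(1+d)\le3$. Expected profit is thus at least
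$$\frac{\frac12-\frac\delta2-2\delta^2-3f}{2+f}\ge\frac{\frac12-\delta}{2+f}\ge\frac{1-3\delta}{4}.$$
Finally, the prices in states 1 and 2 are $c+\frac12+\delta$ and $c+\frac12$. The other states have total probability $f/(2+f)<\delta^2$. □

For fixed $K$, the ratio of no-swap-regret profit to Nash profit grows linearly in $n$. So when firms choose quantities, verifying that each of them has no swap regret does not certify a competitive outcome, even if demand is concave and the Nash equilibrium is unique.

## A Proofs from Section 4

*Proof of Theorem 4.4.* Fix $\eta\in(0,\ell)$. Choose $0<\delta<\min\{\eta,1/2\}$ such that $\ell-\eta\le-m'\le k+\eta$ on $[1-2\delta,1+2\delta]\setminus\{1\}$. Let $I$ be the indicator of $|Q-1|>\delta$.

For each $n$, take a no-swap-regret history and a sequence of horizons along which average profit tends to $\Pi_n$. Pass to a subsequence along which the average of $I$ converges, and call its limit $b_n$.

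First consider the swap $q_i\mapsto q_i+h$ with $h=\delta/n$. The sum of the firms' unilateral gains, divided by $h$, is
$$A(Q)=n\,m(Q)+(Q+\delta)\,\frac{m(Q+h)-m(Q)}{h}.$$
If $I=0$, then (1) gives $A(Q)\ge nR(Q)-(1+2\delta)(k+\eta)$. If $I=1$, then $m$ is globally $L$-Lipschitz and $(Q+\delta)/|Q-1|$ is bounded. So for large $n$, uniformly in $Q$,
$$A(Q)\ge nR(Q)+n\kappa_\delta|Q-1|-L(Q+\delta)\ge nR(Q)+\tfrac12n\kappa_\delta\delta .$$
The average of $A$ has nonpositive upper limit. Hence
$$n\Pi_n+\tfrac12n\kappa_\delta\delta\,b_n\le(1+2\delta)(k+\eta). \tag{9}$$
Since $\Pi_n\ge0$, it follows that $b_n\to0$.

Next consider the swap $q_i\mapsto(1-\delta)q_i$. The sum of the unilateral gains is
$$(1-\delta)\sum_i q_i\big[m(Q-\delta q_i)-m(Q)\big]-\delta R(Q).$$
Every term of the sum over $i$ is nonnegative. If $I=0$, then $Q-\delta q_i\ge(1-\delta)^2\ge1-2\delta$, so that sum is at least
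$$\delta(\ell-\eta)\sum_i q_i^2\ge\frac{\delta(\ell-\eta)(1-\delta)^2}{n}.$$
Averaging gives
$$n\Pi_n\ge(1-\delta)^3(\ell-\eta)(1-b_n). \tag{10}$$
Let $n\to\infty$ in (9) and (10), and then let $\eta\to0$. □
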